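# Can I Afford the Explanations? An Exponential Lower Bound for Attribution Methods That Preserve Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model is built to be monotonic, its explanations should be monotonic too. Chen showed that Integrated Gradients preserves strong pairwise monotonicity but not demand monotonicity, while the baseline Shapley value does the opposite, and called for new methods. We prove that the two properties cannot be combined efficiently once demand monotonicity also covers a feature stored in several identical columns. Every complete, local method that ignores unused features and has both properties needs $2^{\Omega(m)}$ value and gradient queries on $m$ features, even to be approximated with constant error. For monotonic ReLU networks with known weights, no such method can be approximated in polynomial time unless NP = RP. Linearity is not assumed. The axioms are consistent, and on integer features removing any one of them allows an efficient method. We also determine the linear methods that preserve strong pairwise monotonicity. Under standard axioms there is exactly one: Integrated Gradients for real features, and the discrete Aumann–Shapley method for integer features.

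## 1 Introduction

Machine learning models now support decisions that must be justified to the people they affect. A lender who rejects an application has to give reasons, and these are often read from an attribution method such as Integrated Gradients (IG) [22] or the baseline Shapley value (BShap) [21]. Both methods rest on axioms, and both are cheap to approximate.

Such models often carry domain knowledge [7, 12, 14]. An additional late payment should never lower the predicted risk, and a long delay should count at least as much as a short one. Chen [5] studied whether explanations inherit this knowledge. BShap preserves *demand individual monotonicity* (DIM): raising a feature does not lower its attribution. IG preserves *average strong pairwise monotonicity* (ASPM): the more important feature receives at least as much attribution per unit. Neither preserves both. Chen asked for methods that do, and also for a Shapley-type method that preserves ASPM on discrete features.

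This paper studies the following question. **Can any efficiently computable attribution method, linear or not, preserve both demand monotonicity and pairwise monotonicity?**

The closest earlier result is due to Friedman and Moulin [11]. For additive cost-sharing methods with the dummy axiom, they proved that demand monotonicity is incompatible with average cost pricing for homogeneous goods, which is a special case of ASPM. Their theorem does not cover nonlinear methods, and neither do the impossibility theorems of Bilodeau et al. [3]. Hardness results such as [9] concern the exact computation of one particular method, which can still be approximated by sampling [4]. Here we derive hardness of approximation from the axioms, so it applies to every method that satisfies them.

Our contributions are as follows.

1. We consider demand monotonicity for a feature that may be stored in several identical columns. Together with ASPM, completeness, dummy and locality, it forces exponentially many queries. The number of queries remains superpolynomial when ASPM is relaxed by a polynomial factor (Theorem 3.5).
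2. Knowing the weights does not help. The same axioms force NP-hardness, under randomized reductions, on monotonic ReLU networks (Theorem 3.8).
3. The five axioms can be satisfied together, and each is needed for the lower bound. An explainer that is told the pairwise relations can meet the other four axioms, without locality, using $m+1$ evaluations (Section 3.4).
4. Among linear methods, ASPM characterizes IG on real features and the discrete Aumann–Shapley method on integer features (Theorem 3.12). This answers Chen's question on discrete features and shows that the answer is unique.

The demand axiom in items 1–3 is stronger than DIM. We do not settle the complexity when it is replaced by DIM alone.

Section 2 gives the definitions. Section 3 contains the theorems and proofs. Section 4 works through a numerical example, and Section 5 concludes.

## 2 Preliminaries

There are $m$ features with values in $X$. For an integer $B\ge1$, either $X=[0,B]$ (*real features*) or $X=\{0,\dots,B\}$ (*integer features*). A *model* is a Lipschitz function $f:X^m\to\mathbb R$ that is nondecreasing in every feature. The baseline is $\mathbf 0$. Our lower bounds apply a fortiori to methods that accept more models or other baselines.

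For a set $S$ of features, write $y(S)=\sum_{i\in S}y_i$, and let $\mathbf 1_S$ be its indicator vector. Write $|\mathbf y|$ for the sum of all coordinates, and $[\mathbf 0,\mathbf x]=\{\mathbf y\in X^m:\mathbf y\le\mathbf x\}$. Let $[a]_+=\max\{a,0\}$ and $\operatorname{clip}(a)=\min\{[a]_+,1\}$.

### 2.1 Attribution

**Definition 2.1 (Attribution method).** An attribution method assigns a vector $\mathbf A(\mathbf x,f)\in\mathbb R^m$ to each explicand $\mathbf x\in X^m$ and model $f$. We write $A_S=\sum_{i\in S}A_i$. For $x_i>0$, we call $A_i/x_i$ the *per-unit attribution* of feature $i$.

For real features and continuously differentiable $f$,
$$\mathrm{IG}_i(\mathbf x,f)=x_i\int_0^1\partial_if(t\mathbf x)\,dt .$$

BShap switches the features from $0$ to $x_i$ in a uniformly random order and credits each with its expected increment of $f$.

For integer features, regard feature $i$ as $x_i$ separate *units*. The *discrete Aumann–Shapley method* (AS) [18, 20] adds all units in a uniformly random order and credits each feature with the expected increments of its units.

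**Definition 2.2 (Estimation).** A randomized algorithm *estimates* $\mathbf A$ to error $\varepsilon$ if, for every explicand and every model with values in $[0,1]$, its output is within $\ell_1$ distance $\varepsilon$ of $\mathbf A(\mathbf x,f)$ with probability at least $2/3$. A *query* at $\mathbf y$ returns $f(\mathbf y)$ and, for real features, all derivatives of $f$ that exist at $\mathbf y$.

Sampling random orders estimates BShap and AS with $\mathrm{poly}(m,B,1/\varepsilon)$ queries [4].

### 2.2 Axioms

IG, BShap and AS share the following properties.

- **Completeness.** $\sum_iA_i(\mathbf x,f)=f(\mathbf x)-f(\mathbf 0)$.
- **Dummy.** If $f$ does not depend on feature $i$, then $A_i(\mathbf x,f)=0$.
- **Locality.** If $f=g$ on $[\mathbf 0,\mathbf x]$, then $\mathbf A(\mathbf x,f)=\mathbf A(\mathbf x,g)$.

### 2.3 Individual and pairwise monotonicity

The next two axioms are those of [5], apart from the parameter $\lambda$.

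**Definition 2.3 (DIM).** A method preserves DIM if $A_i(\mathbf x+c\,\mathbf e_i,f)\ge A_i(\mathbf x,f)$ whenever $c>0$ and both explicands lie in $X^m$.

**Definition 2.4 (ASPM).** Feature $\beta$ *dominates* feature $\gamma$ if $f(\mathbf y+c\,\mathbf e_\gamma)\le f(\mathbf y+c\,\mathbf e_\beta)$ whenever $c>0$ and both points lie in $X^m$. This is strong pairwise monotonicity. For $\lambda\ge1$, a method preserves $\lambda$-ASPM if
$$\lambda\,\frac{A_\beta(\mathbf x,f)}{x_\beta}\ \ge\ \frac{A_\gamma(\mathbf x,f)}{x_\gamma}$$
whenever $\beta$ dominates $\gamma$ and $x_\beta,x_\gamma>0$. ASPM is the case $\lambda=1$.

A set $S$ is *interchangeable* if $f$ depends on the features in $S$ only through $y(S)$. Such features dominate one another, so ASPM gives them equal per-unit attributions.

## 3 The Cost of Preserving Monotonicity

### 3.1 Demand Monotonicity for Copies

Suppose the number of late payments is stored in several identical columns, and the model reads their average. The predictions are the same as with one column. One more late payment should still not reduce the attribution of late payments.

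**Definition 3.1 (Demand Monotonicity for Copies, DMC).** Suppose $S$ is interchangeable and the coordinates of $\mathbf x$ in $S$ are equal. A method preserves DMC if
$$A_S(\mathbf x+c\,\mathbf 1_S,f)\ge A_S(\mathbf x,f)$$
whenever $c>0$ and both explicands lie in $X^m$.

DIM is the case $|S|=1$. The general case is stronger.

**Example 3.2.** On integer features, let $f=1$ if $y_1+y_2\ge2$ and $y_3\ge1$, and let $f=0$ otherwise. BShap gives $S=\{1,2\}$ a total of $2/3$ at $(1,1,1)$ and $1/3$ at $(2,2,1)$. It therefore fails DMC.

**Remark 3.3.** DMC follows from established axioms in two ways.

- It follows from DIM if merging interchangeable features into one leaves their total attribution unchanged. This is the no merging or splitting axiom [20], which IG and AS satisfy.
- It follows from ASPM and group monotonicity [19], which says that when several features rise, not all of them lose attribution. Indeed, ASPM gives all the copies the same attribution.

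### 3.2 Black-Box Models

We hide a small random set of features in a model that otherwise looks symmetric, a device familiar from query lower bounds in optimization [17]. The axioms will force the explanation to reveal whether this set is present.

Fix integers $\lambda,k\ge1$, and put
$$B=8\lambda^2,\qquad n=B^2k,\qquad r=B(B-5)k,\qquad m=n+r. \tag{1}$$
For $\lambda=1$, this gives $B=8$ and $m=88k$.

Split the features into a set $U$ of size $n$ and a set $R$ of size $r$. Let
$$\sigma=n-k,\qquad K=\sigma+kB+rB=k(B^3-4B^2+B-1).$$
For each $T\subset U$ of size $k$, define
$$g(\mathbf y)=\operatorname{clip}(|\mathbf y|-K),$$
$$h_T(\mathbf y)=\big[\min\{y(U)-\sigma,\ y(T)\}-kB+1\big]_+,$$
$$f_T=\max\{g,h_T\}.$$
These are models with values in $[0,1]$. Both $g$ and $f_T$ equal $0$ at $\mathbf 0$ and $1$ at $\mathbf x^*=(B,\dots,B)$.

**Lemma 3.4.** *If $\mathbf A$ satisfies completeness, dummy, locality, DMC and $\lambda$-ASPM, then for every $T$,*
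$$\|\mathbf A(\mathbf x^*,f_T)-\mathbf A(\mathbf x^*,g)\|_1>\frac{2}{7\lambda}.$$

*Proof.* We use one observation twice. Suppose an interchangeable set has positive feature values and positive total attribution. If $p$ is its largest per-unit attribution, then $p>0$, and by $\lambda$-ASPM all its per-unit attributions lie in $[p/\lambda,p]$.

Let $S=U\setminus T$, so that $|S|=\sigma$. Let $\mathbf z$ equal $1$ on $S$ and $B$ elsewhere. Then $|\mathbf z|=K$.

*Step 1: the model $f_T$ at $\mathbf z$.* On $[\mathbf 0,\mathbf z]$ we have $g=0$ and $y(U)-\sigma\le y(T)$. Hence $f_T$ agrees there with
$$f^\circ(\mathbf y)=\operatorname{clip}\big(y(U)-\sigma-kB+1\big).$$
By locality, $\mathbf A(\mathbf z,f_T)=\mathbf A(\mathbf z,f^\circ)$.

The model $f^\circ$ ignores $R$, and $f^\circ(\mathbf z)-f^\circ(\mathbf 0)=1$. Thus $A_S+A_T=1$. Since $U$ is interchangeable in $f^\circ$, the observation gives $0<A_T\le kBp$ and $A_S\ge\sigma p/\lambda$. Therefore
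$$1-A_S(\mathbf z,f_T)\le\frac{\lambda kB}{\sigma+\lambda kB}=\frac{\lambda B}{B^2-1+\lambda B}\le\frac{\lambda}{B}=\frac1{8\lambda}.$$

*Step 2: the model $f_T$ at $\mathbf x^*$.* The set $S$ is interchangeable in $f_T$, and $\mathbf x^*=\mathbf z+(B-1)\mathbf 1_S$. By DMC,
$$A_S(\mathbf x^*,f_T)\ge1-\frac1{8\lambda}.$$

*Step 3: the model $g$ at $\mathbf x^*$.* All features are interchangeable in $g$. The observation shows that all attributions are positive and that $A_R/A_S\ge r/(\lambda\sigma)$. Since $r/\sigma\ge(B-5)/B\ge3/8$ and $A_S+A_R\le1$,
$$A_S(\mathbf x^*,g)\le\frac{8\lambda}{8\lambda+3}\le1-\frac3{11\lambda}.$$

The two totals on $S$ differ by at least
$$\frac{3}{11\lambda}-\frac1{8\lambda}=\frac{13}{88\lambda}>\frac1{7\lambda}.$$
Both vectors sum to $1$, so their totals outside $S$ differ by the same amount. ∎

The following theorem is our main result.

**Theorem 3.5.** *Let $B$ and $m$ be as in (1), with real or integer features. Let $\mathbf A$ be any attribution method satisfying completeness, dummy, locality, DMC and $\lambda$-ASPM. Every algorithm that estimates $\mathbf A$ to error $1/(7\lambda)$ makes, in the worst case, at least*
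$$\tfrac13\exp\!\Big(\frac{m}{350\,\lambda^6}\Big)$$
*queries. In particular, under ASPM, error $1/7$ requires $2^{\Omega(m)}$ queries.*

*Proof.* Fix a point $\mathbf y$, and let $H=\{j\in U:y_j\ge B-1\}$. The models $f_T$ and $g$ agree in a neighborhood of $\mathbf y$ in each of two cases.

- If $|\mathbf y|>K+1$, then $g=1\ge h_T$ near $\mathbf y$.
- If $T\not\subset H$, then $y(T)<kB-1$, so $h_T=0$ near $\mathbf y$.

A query at $\mathbf y$ can therefore distinguish the models only if $|\mathbf y|\le K+1$ and $T\subset H$. The first condition implies
$$\frac{|H|}{n}\le\frac{K+1}{(B-1)n}\le\frac{B^2-4B+1}{B(B-1)}\le1-\frac3B .$$
For uniformly random $T$, the second condition then has probability
$$\binom{|H|}{k}\Big/\binom nk\le\Big(\frac{|H|}n\Big)^k\le e^{-3k/B}.$$

Suppose the algorithm makes at most $N$ queries. Run it at $\mathbf x^*$ on $g$ and on $f_T$, with the same random bits and an independent uniform $T$. The queries in the run on $g$ do not depend on $T$. By a union bound, the two runs differ with probability at most $Ne^{-3k/B}$.

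With probability at least $1/3$, both runs have error at most $1/(7\lambda)$. In that event their outputs differ, by Lemma 3.4. Hence $N\ge\frac13e^{3k/B}$. Finally, $m\le2B^2k$ gives
$$\frac{3k}B\ge\frac{3m}{2B^3}=\frac{3m}{1024\lambda^6}\ge\frac m{350\lambda^6}.\qquad∎$$

**Remark 3.6.** Taking $k=\lambda^3$ gives $m=\Theta(\lambda^7)$. Thus $\exp(\Omega(m^{1/7}))$ queries are needed for error of order $m^{-1/7}$, even if ASPM may fail by a factor of order $m^{1/7}$. Also, the proof applies ASPM only to interchangeable features.

### 3.3 Neural Networks

An explainer may be able to read the weights of the model. We therefore need a small network that computes $f_T$ without disclosing $T$. Following an idea of Dobzinski and Vondrák [10], we let $T$ encode the solution of a satisfiability problem and let the network perform list decoding.

We use two published results.

- **Guruswami and Sudan [13].** Given $N$ distinct points of $\mathbb F_q^2$ and integers $v,t$ with $t>\sqrt{vN}$, all polynomials of degree at most $v$ through at least $t$ of the points can be listed in time polynomial in $N$ and $q$.
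- **Valiant and Vazirani [23].** If a randomized polynomial-time algorithm distinguishes unsatisfiable Boolean formulas from formulas with exactly one satisfying assignment, then NP = RP.

Take $\lambda=1$, so that $B=8$, $n=64k$ and $K=263k$. Given a number $v$ of Boolean variables, let $q=64^d$ be the least power of $64$ above $5120v$. Identify $\mathbb F_q$ with $\mathbb F_{64}^d$, and set
$$k=q^2,\qquad U=\mathbb F_q\times\mathbb F_{64}^d\times\mathbb F_{64}.$$
For $w\in\{0,1\}^v$, let $p_w$ be the polynomial of degree less than $v$ with coefficients $w$. Define the $k$-element set
$$T(w)=\big\{(a,u,\langle u,p_w(a)\rangle):a\in\mathbb F_q,\ u\in\mathbb F_{64}^d\big\}.$$
This is the standard concatenation of a Reed–Solomon code with a Hadamard code.

**Lemma 3.7.** *Given $H\subset U$ with $|H|\le5n/8$, all $w$ with $T(w)\subset H$ can be listed in time polynomial in $v$.*

*Proof.* For $a\in\mathbb F_q$, let $\rho_a$ be the fraction of triples with first coordinate $a$ that lie in $H$. By enumeration, compute
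$$E_a=\{e\in\mathbb F_{64}^d:(a,u,\langle u,e\rangle)\in H\text{ for all }u\}.$$

Suppose $L=|E_a|\ge1$. Let $P(u)$ count the ordered pairs $e,e'\in E_a$ with $\langle u,e\rangle=\langle u,e'\rangle$. For uniform $u$, its mean is $L+L(L-1)/64$. By Cauchy–Schwarz, $\langle u,e\rangle$ takes at least $L^2/P(u)$ values as $e$ ranges over $E_a$. Jensen's inequality then gives $\rho_a\ge L/(L+64)$. In particular, $\rho_a\le5/6$ implies $L\le320$.

By Markov's inequality, at least $q/4$ values of $a$ have $\rho_a\le5/6$. For these values, collect all points $(a,e)$ with $e\in E_a$. There are at most $320q$ points. If $T(w)\subset H$, then $p_w$ passes through at least $q/4$ of them.

Since $q/4>\sqrt{320qv}$, the Guruswami–Sudan algorithm lists all candidates. We then check each one. ∎

**Theorem 3.8.** *Let $B=8$, with real or integer features. Suppose $\mathbf A$ is defined for all $m$ and satisfies completeness, dummy, locality, DMC and ASPM. Unless NP = RP, no randomized polynomial-time algorithm estimates $\mathbf A$ to error $1/7$ when the model is given as a ReLU network with rational weights.*

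*Proof.* For a formula $C$ on $v$ variables, let $f_C$ be the maximum of $g$ and all $h_{T(w)}$ with $C(w)=1$. This is a model with values in $[0,1]$. We construct in polynomial time a ReLU network that computes it exactly on $[0,8]^m$.

*The decoder.* By Lemma 3.7, we can construct a polynomial-size Boolean circuit that maps $\mathbf b\in\{0,1\}^U$ to vectors $\tau^1(\mathbf b),\dots,\tau^J(\mathbf b)\in\{0,1\}^U$ with two properties.

- Each output is either zero or $\mathbf 1_{T(w)}$ for a satisfying assignment $w$.
- If $\mathbf b=\mathbf 1_H$ and $|H|\le5n/8$, then every satisfying $w$ with $T(w)\subset H$ is represented.

Replace AND, OR and NOT by $\min$, $\max$ and $b\mapsto1-b$. Each $\tau^i$ becomes a ReLU network on $[0,1]^U$ that is $1$-Lipschitz in the maximum norm.

*The network.* Define
$$\Psi(\mathbf y,\tau)=\min\Big\{y(U)-\sigma,\ \sum_{j\in U}\min\{y_j,8\tau_j\}\Big\}-8k+1 .$$
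Then $[\Psi(\mathbf y,\mathbf 1_T)]_+=h_T(\mathbf y)$ and $\Psi(\mathbf y,\mathbf 0)<0$. Also, $\Psi$ is $8n$-Lipschitz in $\tau$ for the maximum norm.

Divide $[27/4,7]$ into $n+1$ equal intervals. For each interval $I=[\theta,\theta']$, set
$$b^I_j=\operatorname{clip}\Big(\frac{y_j-\theta}{\theta'-\theta}\Big)\quad(j\in U),\qquad \xi^I=\max_{j\in U}\min\{b^I_j,1-b^I_j\}.$$
The network outputs
$$F(\mathbf y)=\max\Big\{g(\mathbf y),\ \max_{I,i}\big(\Psi(\mathbf y,\tau^i(\mathbf b^I))-8n\,\xi^I\big)\Big\}.$$

*Proof that $F\le f_C$.* Round $\mathbf b^I$ to a nearest Boolean vector $\mathbf b$, which is at distance $\xi^I$. The Lipschitz bounds give
$$\Psi(\mathbf y,\tau^i(\mathbf b^I))-8n\,\xi^I\le\Psi(\mathbf y,\tau^i(\mathbf b))\le f_C(\mathbf y).$$

*Proof that $F\ge f_C$.* We may assume that $f_C(\mathbf y)=h_{T(w)}(\mathbf y)>g(\mathbf y)$ for a satisfying $w$. Then $y_j>7$ on $T(w)$, and $|\mathbf y|<K+1\le264k$.

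Some interval $I$ has no $y_j$, $j\in U$, in its interior. For this interval, $\xi^I=0$ and $\mathbf b^I=\mathbf 1_H$, where $T(w)\subset H$ and
$$|H|\le\frac{264k}{27/4}<40k=\frac{5n}8.$$
So some $\tau^i(\mathbf b^I)$ equals $\mathbf 1_{T(w)}$, and $F(\mathbf y)\ge f_C(\mathbf y)$.

*The reduction.* If $C$ is unsatisfiable, then $f_C=g$. By ASPM and completeness, its attribution at $\mathbf x^*$ is $(1/m,\dots,1/m)$. If $C$ has exactly one solution $w$, then $f_C=f_{T(w)}$. By Lemma 3.4, its attribution is at distance more than $2/7$ from that vector. An estimate with error $1/7$ distinguishes the two cases, and [23] applies. ∎

### 3.4 Sharpness

We first check that the lower bounds are not vacuous. The method below shares each level of the prediction according to a nearest counterfactual [24], in the spirit of power indices based on minimal winning coalitions [8].

**Proposition 3.9.** *For both real and integer features, some method satisfies completeness, dummy, locality, DMC and ASPM.*

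*Proof.* For $f(\mathbf 0)<t\le f(\mathbf x)$, let
$$\ell_t=\min\{|\mathbf y|:\mathbf y\in[\mathbf 0,\mathbf x],\ f(\mathbf y)\ge t\}>0 .$$
Choose a minimizer $\mathbf Y_t$ as follows.

- For real features, among the minimizers take one that minimizes $\sum_{i:x_i>0}y_i^2/x_i$. Minimizers of a continuous function over a measurable family of nonempty compact sets again form such a family and admit a measurable selection [1, Theorem 18.19]. Applying this twice makes the choice measurable in $t$. Fix one choice for each restriction $f|_{[\mathbf 0,\mathbf x]}$.
- For integer features, take a uniformly random set of $\ell_t$ units whose count vector reaches level $t$. Let $\mathbf Y_t$ be that count vector.

Define
$$A_i(\mathbf x,f)=\int_{f(\mathbf 0)}^{f(\mathbf x)}\frac{\mathbb E\,Y_{t,i}}{\ell_t}\,dt .$$
Completeness and locality are immediate. A minimizer is zero in every unused feature, which gives dummy. We verify the other axioms at a fixed level $t$ and drop the subscript.

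*ASPM.* Let $\beta$ dominate $\gamma$. For real features, suppose $Y_\beta/x_\beta<Y_\gamma/x_\gamma$. Moving a small amount from $\gamma$ to $\beta$ preserves feasibility and $|\mathbf Y|$, and it lowers the quadratic objective. This is a contradiction.

For integer features, fix a unit $u$ of $\beta$ and a unit $u'$ of $\gamma$. Exchanging them maps the eligible sets that contain $u'$ but not $u$ injectively to those that contain $u$ but not $u'$. Hence $\mathbb EY_\beta/x_\beta\ge\mathbb EY_\gamma/x_\gamma$.

*DMC.* Let $x(S)$ rise from $a$ to $a^*$. We may assume $a>0$. Write $s=Y(S)$, and use stars for the larger explicand. Since $\ell^*\le\ell$, it suffices to prove $\mathbb Es^*\ge\mathbb Es$. If $\ell^*<\ell$, interchangeability forces $s^*>a\ge s$. So assume $\ell^*=\ell$.

For real features, we may also assume $s^*\le a$. Both chosen points are constant on $S$, by the argument for ASPM. Each is therefore feasible for both explicands. Adding the two optimality inequalities for the quadratic objectives gives
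$$\big((s^*)^2-s^2\big)\big(1/a-1/a^*\big)\ge0,$$
so $s^*\ge s$.

For integer features, let $W(j)$ count the sets of $\ell-j$ units outside $S$ that reach level $t$ together with $j$ units of $S$. The laws of $s$ and $s^*$ are proportional to $\binom ajW(j)$ and $\binom{a^*}jW(j)$. The ratio $\binom aj/\binom{a^*}j$ is nonincreasing in $j$, so $\mathbb Es^*\ge\mathbb Es$. ∎

For integer features with $B=8$, this method needs at most $9^m$ queries. The best query complexity allowed by the five axioms is therefore $2^{\Theta(m)}$.

**Proposition 3.10.** *For integer features, any four of the five axioms are satisfied by a method that can be estimated with $\mathrm{poly}(m,B,1/\varepsilon)$ queries.*

*Proof.* Put $\Delta=f(\mathbf x)-f(\mathbf 0)$. Each method below returns $\mathbf 0$ when $\Delta=0$.

*Without completeness,* take $\mathbf A=\mathbf 0$.

*Without dummy,* take $A_i=\Delta\,x_i/|\mathbf x|$.

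*Without DMC,* take AS. The difference between the Shapley values of two units $u,u'$ is a positive combination of terms $f(W\cup\{u\})-f(W\cup\{u'\})$. Here $W$ contains neither unit, and a set of units stands for its count vector. These terms are nonnegative when the feature of $u$ dominates that of $u'$. This proves ASPM.

*Without ASPM,* take the following serial method (compare [18]). In round $j=1,\dots,B$, go through the features in a fixed order and add one unit to each feature with $x_i\ge j$. Credit each feature with its increments. Raising $S$ from a common value $a$ leaves the first $a$ rounds unchanged and adds nonnegative credits to $S$. This proves DMC.

*Without locality,* let $\mathbf w$ be the AS attribution at the explicand equal to $B$ on the support of $\mathbf x$ and $0$ elsewhere, normalized to sum to $1$. Take
$$A_i=\Delta\,\frac{x_iw_i}{\sum_jx_jw_j}.$$
Dummy and ASPM follow from those of AS. For DMC, raising $S$ from a positive value leaves $\mathbf w$ unchanged, and at value zero we have $A_S=0$. Finally, $\mathbf w$ is the mean of a random probability vector that is easy to sample. Since $\sum_jx_jw_j\ge1$, estimating $\mathbf w$ to $\ell_1$ error $\varepsilon/(2B)$ suffices. ∎

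One natural way to give up locality is to pass the domain knowledge to the explainer.

**Proposition 3.11.** *Suppose the explainer receives the list of all pairs $(\beta,\gamma)$ such that $\beta$ dominates $\gamma$. Then completeness, dummy, DMC and ASPM can be met exactly with at most $m+1$ evaluations of $f$, all in $[\mathbf 0,\mathbf x]$.*

*Proof.* Take the reflexive and transitive closure of the list. Order its equivalence classes $C_1,\dots,C_L$ so that dominated classes come first. Let $V_l$ be the set of features at or above $C_l$ in this preorder.

Switch the classes from $\mathbf 0$ to $\mathbf x$ in order, and let $c_l\ge0$ be the increment due to $C_l$. Set
$$A_i=\sum_{l:\ i\in V_l}c_l\,\frac{x_i}{x(V_l)} .$$
Terms with $x(V_l)=0$ have $c_l=0$ and are omitted.

Completeness is clear. ASPM holds because $\gamma\in V_l$ implies $\beta\in V_l$ whenever $\beta$ dominates $\gamma$.

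In a nondecreasing model, a feature dominated by an unused feature is itself unused. So if $i$ is unused, then $c_l=0$ whenever $i\in V_l$. This proves dummy.

An interchangeable set $S$ lies in one class $C_j$ and receives credit only from indices $l\le j$. Raising $S$ leaves $c_l$ unchanged for $l<j$. It does not decrease $c_j$, or any ratio $x(S)/x(V_l)$ with $S\subset V_l$. This proves DMC. ∎

### 3.5 Linear Methods

We now drop demand monotonicity and ask which linear methods preserve ASPM. Methods are defined for all $m$, and models on real features are taken to be continuously differentiable. We use two more properties shared by IG, BShap and AS.

- **Linearity.** $\mathbf A(\mathbf x,af+bg)=a\mathbf A(\mathbf x,f)+b\mathbf A(\mathbf x,g)$ for $a,b\ge0$.
- **Generalized dummy** [6]. An unused feature receives zero, and deleting it does not change the other attributions.

Earlier characterizations of IG and AS use rescaling or merging of features [2, 11, 15, 16, 20], or comparisons between different models [15, 25]. In their place we use ASPM, which compares two entries of a single explanation.

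**Theorem 3.12.** *A method satisfying completeness, locality, linearity and generalized dummy preserves ASPM if and only if it is IG (for real features) or AS (for integer features).*

*Proof.* IG preserves ASPM by [5], and AS does by the proof of Proposition 3.10. Conversely, let $\mathbf A$ satisfy the axioms.

Every continuously differentiable function, and every function on the integer grid, becomes nondecreasing after we add a large multiple of the sum of the features it uses. Hence $\mathbf A$ extends linearly to all such functions. The extension retains completeness, locality and generalized dummy. It also gives interchangeable features equal per-unit attributions.

Locality and dummy give $A_i=0$ when $x_i=0$. We may therefore assume $\mathbf x\ne\mathbf 0$ and consider only features with $x_i>0$.

*Real features.* Suppose $\partial_i\varphi\ge0$. Adding a large multiple of $\sum_{j\ne i}y_j$ makes $\varphi$ nondecreasing without changing $A_i$. Append an unused feature with a positive value. Feature $i$ dominates it, so ASPM gives $A_i(\mathbf x,\varphi)\ge0$.

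Also, $A_i(\mathbf x,y_i)=x_i$ by dummy and completeness. For arbitrary $\varphi$, apply these facts to $My_i\pm\varphi$ with $M=\sup|\partial_i\varphi|$. We obtain
$$|A_i(\mathbf x,\varphi)|\le x_i\sup|\partial_i\varphi|. \tag{2}$$

Now append a feature $0$ with small value $x_0=\varepsilon$. For a polynomial $h(\mathbf y)$, let $\nu_\varepsilon(h)$ be the per-unit attribution of feature $0$ for the function $y_0h(\mathbf y)$. For a polynomial $\varphi$, expand
$$\varphi(\mathbf y+y_0\mathbf e_i)=\varphi(\mathbf y)+y_0\,\partial_i\varphi(\mathbf y)+\sum_{j\ge2}y_0^j\,\varphi_j(\mathbf y).$$
Features $i$ and $0$ are interchangeable on the left, so their per-unit attributions agree.

On the right, locality lets us replace $y_0$ by a smooth function $\chi(y_0)$ that equals $y_0$ on $[0,\varepsilon]$ and satisfies $|\chi|\le2\varepsilon$ and $|\chi'|\le1$. By (2), the terms containing $y_0$ contribute $O(\varepsilon)$ per unit to feature $i$. The terms with $j\ge2$ contribute $O(\varepsilon)$ per unit to feature $0$. Using generalized dummy for the first term, we get
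$$A_i(\mathbf x,\varphi)/x_i=\nu_\varepsilon(\partial_i\varphi)+O(\varepsilon).$$

Every polynomial has the form $\partial_i\varphi$. So $\nu=\lim_{\varepsilon\to0}\nu_\varepsilon$ exists as a linear functional on polynomials, and $A_i(\mathbf x,\varphi)=x_i\,\nu(\partial_i\varphi)$ for all $i$.

Every polynomial $h$ can also be written as $\mathbf x\cdot\nabla\varphi$ for a polynomial $\varphi$. Completeness then gives
$$\nu(h)=\varphi(\mathbf x)-\varphi(\mathbf 0)=\int_0^1h(t\mathbf x)\,dt .$$
Thus $\mathbf A=\mathrm{IG}$ on polynomials. These are dense in the $C^1$ norm, so (2) extends the equality to all models.

*Integer features.* Let $\mathbf D=\mathbf A-\mathrm{AS}$. The functions
$$u_{\mathbf a}(\mathbf y)=\prod_i\binom{y_i}{a_i},\qquad\mathbf a\in[\mathbf 0,\mathbf x],$$
span all functions on $[\mathbf 0,\mathbf x]$. We prove $\mathbf D(\mathbf x,u_{\mathbf a})=\mathbf 0$ by induction on $\sum_{i:x_i\ge2}a_i$, simultaneously for all $m$ and $\mathbf x$.

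If $a_i=0$, then $D_i=0$ by dummy.

If $a_i\ge1$ and $x_i\ge2$, append a feature $0$ with $x_0=1$. On the enlarged box,
$$u_{\mathbf a}(\mathbf y+y_0\mathbf e_i)=u_{\mathbf a}(\mathbf y)+y_0\,u_{\mathbf a-\mathbf e_i}(\mathbf y).$$
On the left, $D_i/x_i=D_0$. On the right, $\mathbf D$ vanishes on the last term by induction, and $D_0$ vanishes on the first term. By generalized dummy, $D_i(\mathbf x,u_{\mathbf a})=0$.

The remaining features form the set $J=\{i:x_i=a_i=1\}$. On the box, $\prod_{i\in J}y_i=\binom{y(J)}{|J|}$. By locality we may treat $J$ as interchangeable, so the values $D_i$ for $i\in J$ are equal. By completeness they sum to zero, so each is zero. The first and last cases also establish the base of the induction. ∎

## 4 A Numerical Example

Take the construction of Section 3.2 with $\lambda=k=1$ and real features, and read it as a risk score. The 63 columns in $S$ all hold the same measure of late payments. One column $T$ measures mortgage arrears, and the 24 columns in $R$ measure other debts. The score is
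$$f_T=\max\Big\{\operatorname{clip}(|\mathbf y|-263),\ \big[\min\{y(U)-63,\ y(T)\}-7\big]_+\Big\}.$$

Hold $T$ and $R$ at $8$, and raise late payments from $1$ (explicand $\mathbf z$) to $8$ (explicand $\mathbf x^*$). The score is $1$ at both points.

| Method | $A_S$ at $\mathbf z$ | $A_S$ at $\mathbf x^*$ | $A_R$ at $\mathbf x^*$ |
|---|---|---|---|
| IG | $63/71\approx0.887$ | $63/88\approx0.716$ | $24/88\approx0.273$ |
| Proposition 3.9 | $63/71\approx0.887$ | $63\ln(71/70)\approx0.894$ | $0$ |
| Proposition 3.11 | $0$ | $63/64\approx0.984$ | $0$ |

IG reports that late payments matter less after they have grown eightfold. Along the segment to $\mathbf x^*$, the model agrees with the symmetric model $g$, so IG treats all 88 columns alike.

The method of Proposition 3.9 avoids the drop because its search of the box finds the special role of $T$. The method of Proposition 3.11 is told that $T$ dominates $S$ and that $S$ dominates $R$. Theorem 3.5 shows that, as $k$ grows, a local method satisfying the axioms cannot avoid an exponential search.

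## 5 Conclusion

Under standard axioms, strong pairwise monotonicity leaves one linear attribution method: IG for real features and AS for integer features. Nonlinear local methods can also preserve demand monotonicity for copies, but every one of them needs exponentially many queries and is NP-hard to approximate on monotonic networks. An efficient explainer must therefore give up one of the five axioms. Giving up locality by supplying the pairwise relations is enough.

Several questions remain open. (1) Our proof raises many copies at once. We do not know whether an efficient local method exists when DMC is weakened to DIM. (2) The networks in Theorem 3.8 compute monotonic functions but use negative weights. We do not know whether the theorem holds for architectures that are monotonic by construction. (3) The rule in Proposition 3.11 is designed only to establish feasibility. It would be useful to find an efficient informed rule that stays as close to BShap as the constraints allow.
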